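# A short proof of the convergence rate for pairwise grouping of longitudinal profiles

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu and Qu (2018) cluster longitudinal curves by combining penalized B-splines with a concave penalty on pairwise differences of coefficients. Their main theorem bounds the squared empirical error by $O_p(m/n_0+\lambda_1^2m^{2d}/n_0^2+m^{-2q})$. Here $m$ is the number of knots, $n_0$ is the smallest number of measurements on a subject, and $\lambda_1$ weights a difference penalty of order $d$. We give a short proof in their setting: a fixed number of $C^q$ curves, uncorrelated errors, a design density bounded below, quasi-uniform knots, a fixed concavity parameter, and their upper bounds on the two tuning parameters. The proof consists of one first-order inequality and one variance calculation, and it imports only textbook properties of B-splines. It needs no oracle estimator and no asymptotic theory of penalized splines, and it covers every local minimizer.

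**Keywords and phrases:** B-spline, local minimizer, longitudinal data, minimax concave penalty, pairwise fusion.

## 1. Introduction

Subjects in a longitudinal study often fall into a few unknown groups, each with its own trajectory. Fusion penalties let one estimate the trajectories and the groups together, since they give each subject its own parameter and then pull these parameters toward one another. With a concave penalty, however, the criterion may have many local minimizers, and the accuracy of the fitted curves is not obvious.

The usual analysis starts from an oracle estimator which knows the groups. For example, [11] shows that the oracle is a local minimizer with high probability in a model with heterogeneous intercepts, and [13] does so for functional linear regression. For longitudinal curves, [19] combines the penalized splines of [5] with the minimax concave penalty (MCP) of [16], and proves that some local minimizer lies near the oracle. The convergence rate obtained in this way, Theorem 3.2 of [19], is the subject of this paper. In later work, [10] treats multiple outcomes, and [8] allows dependent errors, without a roughness penalty and under the same separation condition.

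This route requires considerable preparation. The proof in [19] takes the rates of two auxiliary estimators from [1], which rests on eigenvalue asymptotics for the roughness penalty. It also needs an equivalence of empirical and theoretical norms, for which it refers to [15]. The more general theory in [7] does not supply a shortcut, because its smoothing term is linear in the tuning parameter, whereas the theorem has a quadratic term.

In this paper, we compare the estimator directly with a nonrandom spline approximation of the true curves, using two observations. First, a nondecreasing Lipschitz grouping penalty can rise only at a bounded rate along the segment from any point to this approximation. Concavity therefore plays no role. Second, the smoothing bias has a crude bound for every design and a finer bound for well-conditioned designs. The restriction on $\lambda_1$ in [19] is strong enough that Markov's inequality pays for the remaining designs. Under the assumptions listed in the abstract, these observations give the full rate for all local minimizers at once.

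The tools have clear precedents. [14] bounds the prediction error of convex clustering through the fusion penalty at the truth. [17] gives prediction bounds for global minimizers under concave penalties, and [9] uses first-order conditions to control all stationary points under restricted strong convexity. Splitting an expectation according to the conditioning of the Gram matrix appears in [2]. The second-moment bound for that matrix is standard in series estimation [12], as is our projection bound for the noise [6, Chapter 11]. Our contribution is to combine these devices so that the oracle argument and the penalized spline asymptotics are both unnecessary.

Section 2 sets out the model. Section 3 states the results and compares the two proofs, and Section 4 discusses their scope. All proofs are in the appendix.

## 2. A subject-wise spline model

Following [19], suppose that
$$
y_{ij}=f_i(x_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,n_i,
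$$
with $x_{ij}\in[0,1]$. The curves $f_1,\dots,f_n$ take $K$ distinct values $f_{(1)},\dots,f_{(K)}$, which define the subgroups. Let $N=\sum_i n_i$ and $n_0=\min_i n_i$. Stack the responses, true means and errors into $\mathbf Y,\mathbf f^o,\boldsymbol\varepsilon\in\mathbf R^N$, and write $\|\mathbf v\|_n^2=\|\mathbf v\|_2^2/N$.

Take knots $0=\kappa_0<\dots<\kappa_{m+1}=1$ with $m\ge1$, and repeat each boundary knot $q$ times. Let $B(x)=(B_1^q(x),\dots,B_p^q(x))^T$ be the usual B-spline basis of order $q$, where $p=m+q$. Let $B_i$ be the matrix with rows $B(x_{ij})^T$, and put $\mathbf B=\operatorname{diag}(B_1,\dots,B_n)$. For $1\le d<p$, let $\Delta_d$ be the matrix of $d$th differences and $D_d=\Delta_d^T\Delta_d$. The criterion is
$$
L(\boldsymbol\beta)=Q(\boldsymbol\beta)+\sum_{i<j}\rho(\|\boldsymbol\beta_i-\boldsymbol\beta_j\|_2),\qquad
Q(\boldsymbol\beta)=\frac12\|\mathbf Y-\mathbf B\boldsymbol\beta\|_2^2+\frac{\lambda_1}{2}\sum_{i=1}^n\boldsymbol\beta_i^TD_d\boldsymbol\beta_i .
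$$
In [19], $\rho$ is the MCP, $\rho(t)=\int_0^t(\lambda_2-s/\tau)_+\,ds$, and $\tau>0$ is fixed (see Algorithm 1 there). We use only the property
$$
0\le\rho(t)-\rho(s)\le\lambda_2(t-s)\qquad(0\le s\le t),\tag{2.1}
$$
which the Lasso and SCAD penalties also have. The knots and the tuning parameters $\lambda_1,\lambda_2\ge0$ are nonrandom and may vary with $n_0$, while $q$ and $d$ are fixed.

Throughout, $\hat{\boldsymbol\beta}$ is any local minimizer of $L$, and $\hat{\mathbf f}=\mathbf B\hat{\boldsymbol\beta}$. A global minimizer exists when the Hessian of $Q$ is invertible, as [19] takes it to be. For the MCP one exists in any case (appendix A.4).

## 3. Methodology and theory

### 3.1. A direct comparison approach

We compare $\hat{\boldsymbol\beta}$ with a target vector $\boldsymbol\beta^*\in\mathbf R^{np}$. Let $\Pi$ be the orthogonal projection onto the column space of $\mathbf B$, and define
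$$
S=\sum_{i<j}\|\boldsymbol\beta_i^*-\boldsymbol\beta_j^*\|_2,\qquad
T_i=\sup_{\mathbf u\in\mathbf R^p}\Big\{-\lambda_1\mathbf u^TD_d(\mathbf u+\boldsymbol\beta_i^*)-\frac14\|B_i\mathbf u\|_2^2\Big\}.
$$

**Lemma 3.1.** *Suppose that (2.1) holds. For any data and any $\boldsymbol\beta^*$, every local minimizer of $L$ satisfies*
$$
\frac12\|\mathbf B(\hat{\boldsymbol\beta}-\boldsymbol\beta^*)\|_2^2\le\|\Pi(\mathbf Y-\mathbf B\boldsymbol\beta^*)\|_2^2+\sum_{i=1}^nT_i+\lambda_2S .
$$

The three terms on the right are the costs of least squares fitting, smoothing and grouping. None of them depends on which local minimizer is chosen. The proof is in appendix A.2.

### 3.2. Asymptotic properties

We work under the following conditions.

(C1). The design points of each subject are independent draws from a density $f_X$ on $[0,1]$ with $f_X\ge c_1>0$.

(C2). Given the design, the errors are uncorrelated with mean zero and variance $\sigma^2$.

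(C3). Each $f_i$ belongs to $C^q[0,1]$.

(C4). The largest knot spacing $\delta$ is at most $M$ times the smallest, for a constant $M$.

These are the parts of (C1)–(C4) in [19] that we need. We have made explicit the random sampling used in Appendix A.2 there, and the conditioning on the design; regular deterministic designs are covered in our appendix A.4. Condition (C4) in [19] also asks that $\delta=o(m^{-1})$. We drop this as a misprint, since $\delta\ge1/(m+1)$. Their conditions (C5), that $m=o(n_0)$, and (C6), on group sizes, are not needed for the bounds.

Below, $C$ denotes a constant which may change from line to line and depends only on $q,d,M,c_1,\sigma^2$ and $\max_i(\|f_i\|_\infty+\|f_i^{(q)}\|_\infty)$. From now on, $\boldsymbol\beta^*$ is nonrandom, is constant within each subgroup, and satisfies
$$
\sup_x|f_i(x)-B(x)^T\boldsymbol\beta_i^*|\le Cm^{-q},\qquad\|\boldsymbol\beta_i^*\|_2^2\le Cm.\tag{3.1}
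$$
Appendix A.1 shows that such a choice is possible.

**Lemma 3.2.** *Under (C1), (C3) and (C4), $E\,T_i\le C(\lambda_1^2m^2+\lambda_1m^3)/n_i$.*

The first term comes from well-conditioned designs and the second from all other designs. The lemma does not require the latter to be rare, so it imposes no relation between $m$ and $n_i$. The proof is in appendix A.2.

**Theorem 3.1.** *Under (C1)–(C4) and (2.1), there is a random variable $W$ such that $\|\hat{\mathbf f}-\mathbf f^o\|_n^2\le W$ for every local minimizer of $L$, and*
$$
E\,W\le C\left\{\frac m{n_0}+\frac{\lambda_1^2m^2}{n_0^2}+m^{-2q}+\frac{\lambda_1m^3}{n_0^2}+I(K>1)\frac{n\lambda_2\sqrt m}{n_0}\right\}.\tag{3.2}
$$

Theorem 3.1 holds for all sample sizes. The restrictions on the tuning parameters in [19] serve to absorb its last two terms into the first. To state them, let
$$
b=\min_{k\ne k'}\Big\{\int_0^1(f_{(k)}-f_{(k')})^2f_X\Big\}^{1/2},\qquad
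\gamma_d=(p-d)\Big(\frac{\lambda_1\tilde c}{n_0}\Big)^{1/(2d)},
$$
where $b=\infty$ if $K=1$, and $\tilde c$ tends to the positive constant $\pi^{2d}(\int_0^1f_X^{1/(2d)})^{-2d}$.

**Theorem 3.2** (Theorem 3.2 of [19], for every local minimizer)**.** *Assume (C1)–(C4), with $n$ and the curves fixed, and let $\rho$ be the MCP with fixed $\tau>0$. Suppose that $c_0b\ge\tau\lambda_2$ for a constant $c_0>0$, and that $\gamma_d<1$ for all large $n_0$. Then, as $n_0\to\infty$, uniformly over the local minimizers of $L$,*
$$
\|\hat{\mathbf f}-\mathbf f^o\|_n^2=O_p\Big(\frac m{n_0}\Big)+O_p\Big(\frac{\lambda_1^2m^{2d}}{n_0^2}\Big)+O_p(m^{-2q}).
$$

The proof shows slightly more. The rate holds in expectation, the factor $m^{2d}$ can be lowered to $m^2$, and the separation condition can be replaced by $\lambda_2=O(\sqrt m)$. Both theorems are proved in appendix A.3.

### 3.3. Comparison with the original proof

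The proof in [19] has four stages:

1. It derives rates for the subject-wise and oracle estimators from [1].
2. It passes between coefficient norms and empirical norms through four further lemmas.
3. It uses the separation of the groups to place all between-group differences where the MCP is flat.
4. It compares values of $L$ on a sphere around the oracle, to find a local minimizer inside.

Here, Lemma 3.1 replaces the last two stages by one directional derivative. Lemma 3.2 replaces the first two, including the results they cite, by maximizing two quadratics and applying Markov's inequality. The whole argument is in appendices A.1–A.3, and the three spline facts stated in A.1 are its only external input.

## 4. Discussion

For a fixed number of subjects, the rate of [19] depends on the grouping penalty only through its monotonicity and its slope. In particular, it holds at $\lambda_2=0$. The theorem thus says that grouping does not worsen the subject-wise rate bound, and it does not quantify any gain from pooling subjects.

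We have not addressed recovery of the subgroup memberships, convergence of the ADMM algorithm in [19], or data-driven tuning. Theorem 3.1 allows $n$ to grow, but its last term then calls for a smaller $\lambda_2$. A sharper bound in that regime would have to use the group structure.

## Appendix A: Proofs

### A.1. Spline preliminaries

Let $t_1\le\dots\le t_{p+q}$ be the knots, including the repeated boundary knots. We use three classical facts, in which the positive constants $c_q$ and $C_q$ depend only on $q$.

* *Partition of unity* [3, Chapter IX]. The functions $B_l^q$ are nonnegative and sum to one on $[0,1]$.
* *Stability* [4, Chapter 5, Theorem 4.2]. For every $\mathbf u\in\mathbf R^p$, we have $\int_0^1\{B(x)^T\mathbf u\}^2dx\ge c_q\sum_l(t_{l+q}-t_l)u_l^2$.
* *Approximation* [3, Chapter XII, Theorem 6]. For every $f\in C^q[0,1]$, some $\mathbf u$ satisfies $\sup_x|f(x)-B(x)^T\mathbf u|\le C_q\delta^q\|f^{(q)}\|_\infty$.

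By (C4), all knot spacings lie between $1/(2Mm)$ and $M/m$. With $a=c_1c_q/(4M)$, the first two facts give
$$
\|B(x)\|_2\le1,\qquad G:=\int_0^1B(x)B(x)^Tf_X(x)\,dx\succeq\frac{2a}{m}I_p.\tag{A.1}
$$
Apply the third fact once for each subgroup to define $\boldsymbol\beta_i^*$. This gives the first bound in (3.1). The second follows from
$$
\frac{2a}{m}\|\boldsymbol\beta_i^*\|_2^2\le\boldsymbol\beta_i^{*T}G\boldsymbol\beta_i^*\le\sup_x\{B(x)^T\boldsymbol\beta_i^*\}^2\le C.
$$
Finally, $\Delta_d$ is a product of $d$ first-difference matrices, each of operator norm at most 2. Hence $\|D_d\|_{op}\le4^d$.

### A.2. Proofs of Lemmas 3.1–3.2

*Proof of Lemma 3.1.* For vectors $\mathbf u,\mathbf v$ and $t\in[0,1]$, we have $\|(1-t)\mathbf u+t\mathbf v\|_2\le\|\mathbf u\|_2+t\|\mathbf v\|_2$. So (2.1) gives
$$
\rho(\|(1-t)\mathbf u+t\mathbf v\|_2)\le\rho(\|\mathbf u\|_2)+t\lambda_2\|\mathbf v\|_2 .
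$$
Let $\mathbf h=\hat{\boldsymbol\beta}-\boldsymbol\beta^*$, and apply this to each pair with $\mathbf u=\hat{\boldsymbol\beta}_i-\hat{\boldsymbol\beta}_j$ and $\mathbf v=\boldsymbol\beta_i^*-\boldsymbol\beta_j^*$. For small $t>0$, local minimality yields
$$
0\le L(\hat{\boldsymbol\beta}-t\mathbf h)-L(\hat{\boldsymbol\beta})\le Q(\hat{\boldsymbol\beta}-t\mathbf h)-Q(\hat{\boldsymbol\beta})+t\lambda_2S .
$$
Dividing by $t$ and letting $t\downarrow0$ gives $\mathbf h^T\nabla Q(\hat{\boldsymbol\beta})\le\lambda_2S$. With $\mathbf w=\Pi(\mathbf Y-\mathbf B\boldsymbol\beta^*)$, this reads
$$
\|\mathbf B\mathbf h\|_2^2\le\mathbf w^T\mathbf B\mathbf h-\lambda_1\sum_i\mathbf h_i^TD_d(\mathbf h_i+\boldsymbol\beta_i^*)+\lambda_2S .
$$
The first term on the right is at most $\|\mathbf w\|_2^2+\frac14\|\mathbf B\mathbf h\|_2^2$. By the definition of $T_i$, the second is at most $\sum_iT_i+\frac14\|\mathbf B\mathbf h\|_2^2$. Rearranging proves the lemma. □

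*Proof of Lemma 3.2.* Since $D_d\succeq0$, completing the square shows that for every design
$$
0\le T_i\le\frac{\lambda_1}{4}\boldsymbol\beta_i^{*T}D_d\boldsymbol\beta_i^*.
$$
Let $G_i=B_i^TB_i/n_i$ and $\Omega_i=\{\|G_i-G\|_{op}\le a/m\}$. On $\Omega_i$, (A.1) gives $\|B_i\mathbf u\|_2^2\ge an_i\|\mathbf u\|_2^2/m$. Dropping the term $-\lambda_1\mathbf u^TD_d\mathbf u\le0$, we obtain on this event
$$
T_i\le\sup_{s\ge0}\Big\{\lambda_1\|D_d\boldsymbol\beta_i^*\|_2\,s-\frac{an_i}{4m}s^2\Big\}=\frac{\lambda_1^2m}{an_i}\|D_d\boldsymbol\beta_i^*\|_2^2 .
$$
Now $G_i$ is the average of the $n_i$ independent matrices $B(x_{ij})B(x_{ij})^T$. Each has mean $G$ and Frobenius norm $\|B(x_{ij})\|_2^2\le1$. Thus $E\|G_i-G\|_F^2\le1/n_i$, and Markov's inequality gives $P(\Omega_i^c)\le m^2/(a^2n_i)$. Using the second bound for $T_i$ on $\Omega_i$ and the first on $\Omega_i^c$,
$$
E\,T_i\le\frac{\lambda_1^2m}{an_i}\|D_d\boldsymbol\beta_i^*\|_2^2+\frac{\lambda_1m^2}{4a^2n_i}\boldsymbol\beta_i^{*T}D_d\boldsymbol\beta_i^*.\tag{A.2}
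$$
Both quadratic forms in $\boldsymbol\beta_i^*$ are at most $Cm$, by (3.1) and $\|D_d\|_{op}\le4^d$. □

### A.3. Proofs of Theorems 3.1–3.2

*Proof of Theorem 3.1.* Let $\mathbf r=\mathbf f^o-\mathbf B\boldsymbol\beta^*$, so that $\|\mathbf r\|_2^2\le CNm^{-2q}$ by (3.1). Since $\hat{\mathbf f}-\mathbf f^o=\mathbf B(\hat{\boldsymbol\beta}-\boldsymbol\beta^*)-\mathbf r$, Lemma 3.1 gives
$$
\|\hat{\mathbf f}-\mathbf f^o\|_n^2\le W:=\frac1N\Big\{2\|\mathbf r\|_2^2+4\|\Pi(\mathbf r+\boldsymbol\varepsilon)\|_2^2+4\sum_iT_i+4\lambda_2S\Big\}.
$$
The projection $\Pi$ has rank at most $np\le(q+1)nm$. Conditioning on the design and using (C2),
$$
E\|\Pi(\mathbf r+\boldsymbol\varepsilon)\|_2^2=E\|\Pi\mathbf r\|_2^2+\sigma^2E\operatorname{tr}\Pi\le C(Nm^{-2q}+nm).
$$
Lemma 3.2 gives $\sum_iE\,T_i\le Cn(\lambda_1^2m^2+\lambda_1m^3)/n_0$. Also, $S=0$ if $K=1$, and $S\le Cn^2\sqrt m$ in general by (3.1). Since $N\ge nn_0$, these bounds give (3.2). □

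*Proof of Theorem 3.2.* From $p-d\ge1$ we get $m\le p\le(d+1)(p-d)$. Hence $\gamma_d<1$ implies
$$
\lambda_1m^2\le(d+1)^2\lambda_1(p-d)^{2d}<(d+1)^2n_0/\tilde c,
$$
so the fourth term in (3.2) is $O(m/n_0)$. The fifth term vanishes if $K=1$. If $K>1$, then $\lambda_2\le c_0b/\tau$ is bounded and $n$ is fixed, so this term is also $O(m/n_0)$. Therefore
$$
E\,W=O\Big(\frac m{n_0}+\frac{\lambda_1^2m^2}{n_0^2}+m^{-2q}\Big).
$$
Since $m^2\le m^{2d}$, Markov's inequality finishes the proof. □

### A.4. Complements

The proofs above do not use these remarks. The first settles existence, and the others show that Theorem 3.2 also holds under other conventions for the design, the basis and the roughness penalty.

*Existence for the MCP.* Take a minimizing sequence for $L$ along which each $\|\boldsymbol\beta_i-\boldsymbol\beta_j\|_2$ either stays bounded or tends to infinity. Collect $\mathbf B\boldsymbol\beta$, the vectors $\lambda_1^{1/2}\Delta_d\boldsymbol\beta_i$ and the bounded differences into one vector. This vector is linear in $\boldsymbol\beta$ and bounded along the sequence, so a subsequence converges to its value at some $\bar{\boldsymbol\beta}$. Each remaining pair contributes $\sup\rho$ in the limit. Hence $L(\bar{\boldsymbol\beta})\le\inf L$.

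*Deterministic designs.* Let $\eta_i$ be the supremum distance between the empirical distribution function of the $x_{ij}$ for subject $i$ and the distribution function of $f_X$. In place of independence, assume $\max_i\eta_i=o(1/m)$, as in [1] and [18]. For equally spaced points this follows from $m=o(n_0)$. Each product $B_k^qB_l^q$ has total variation at most 4 and vanishes when $|k-l|\ge q$. Integration by parts bounds each entry of $G_i-G$ by $4\eta_i$, so $\|G_i-G\|_{op}\le8q\eta_i$. Thus $\Omega_i$ holds for large $n_0$, and the rest of the proof is unchanged.

*Orthonormal bases.* Section 2 of [19] defines the basis that we use, but its appendix refers to an orthonormal one. Let $\phi$ be an $L_2[0,1]$-orthonormal basis of the spline space, and put $\nu^2=2Mm/c_q$. Stability gives
$$
\|\phi(x)\|_2^2=B(x)^T\Big(\int_0^1BB^T\Big)^{-1}B(x)\le\nu^2,
$$
and integrating shows that $\nu\ge1$. So $\phi/\nu$ satisfies (A.1), and (3.1) follows as before. Passing from $\phi$ to $\phi/\nu$ replaces $\lambda_1$ by $\lambda_1/\nu^2$ and $\rho(t)$ by $\rho(t/\nu)$, which preserves (2.1). Hence (3.2) and Theorem 3.2 hold for $\phi$ as well.

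*Other roughness penalties.* Lemma 3.1 and (A.2) hold with any nonrandom positive semidefinite matrix $D$ in place of $D_d$. Suppose that $\|D\|_{op}\le Cm^{2d-1}$ and $\boldsymbol\beta_i^{*T}D\boldsymbol\beta_i^*\le C$, which is the scaling of the derivative penalty in [1]. Then $\|D\boldsymbol\beta_i^*\|_2^2\le Cm^{2d-1}$, and (A.2) gives $E\,T_i\le C(\lambda_1^2m^{2d}+\lambda_1m^2)/n_i$. Theorem 3.2 follows as before, now with the exponent $2d$.
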